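\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dd}{\mathrm{d}}
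\newcommand{\1}{\mathbf{1}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Hol}{\mathcal{C}^{0,\alpha}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\Cusp}{\mathcal{K}^{\alpha}_{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\et}{\boldsymbol{\eta}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\vth}{\vartheta_\eps}
\newcommand{\Dsh}{D^{\eps}_{\rm sh}}
\newcommand{\Dst}{D^{\eps}_{\rm st}}

\title{Control variates for dry friction under colored noise:\\[2pt]
sharp variance rates and faster estimators}
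\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a body subject to dry friction and to an affine function of its velocity. It is driven by a stationary Ornstein--Uhlenbeck noise with correlation time $\eps^2$ and a non-degenerate white-noise limit. For four classes of non-smooth observables of the terminal velocity, Guo (2026) bounded the variance of the control variate estimators of Garnier and Mertz (2022). Three of the four bounds carry logarithmic losses.

We remove these losses and prove that the resulting bounds are optimal. One logarithm is genuine, for cusps of exponent $1/2$. We also identify the leading constant for observables of bounded variation and for power-law cusps. We then construct two corrected control variates, whose common mean is an integral of the white-noise propagator. The first satisfies all four bounds with $\eps$ replaced by $\eps^{3/2}$. The second gives variance $O(\eps^2\log^2(1/\eps))$ for every observable of bounded variation, and $O(\eps^3)$ for every Borel observable of polynomial growth that is H\"older of exponent greater than $1/2$ near zero velocity. For the indicator of a nonzero threshold, the variance thus drops from exact order $\eps$ to $O(\eps^3)$. All results concern the estimators in continuous time.
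\end{abstract}

\section{Introduction}\label{sec:intro}
A body in dry contact with a support feels a friction force of magnitude $\Delta$ when it moves, and of magnitude at most $\Delta$ when it rests. With $\varphi(v)=\Delta|v|$, its velocity under a random load $\sigma\xi^\eps$ solves
\begin{equation}\label{eq:model}
\dot V^\eps+\partial\varphi(V^\eps)\ni-\gamma V^\eps+\ell+\sigma\xi^\eps(t),\qquad V^\eps(0)=v_0 .
\end{equation}
When the load is a white noise, the propagator is available in closed form or as a spectral series \cite{KS84,TVJ10}. When it has a positive correlation time $\eps^2$, quantities such as $\mathrm I^\eps=\E[f(V^\eps(T))]$ are usually computed by simulation.

Garnier and Mertz \cite{GM22} proposed the control variate $f(V^0(T))$, where $V^0$ is the white-noise limit built from the same Wiener process. They obtained a variance $O(\eps^2)$ for smooth $f$. The method has since been applied to failure probabilities \cite{IMMW}, where $f$ is discontinuous. In that case a mean-square coupling bound and Avikainen's inequality \cite{Avi09} give only $\eps^{2/3}$.

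To our knowledge, the best bounds for non-smooth $f$ are those of Guo \cite[Theorem~3.1]{Guo26}. They are recalled in Table~\ref{tab:rates}. They come from a bound on the supremum of $|V^\eps-V^0|$ over time, and three of them therefore involve $\vth=\eps(1+\log(1/\eps))^{1/2}$ instead of $\eps$. No lower bound is proved there, although the exponents are expected to be attained \cite[Section~5.1]{Guo26}. We determine the true rates, and then show that other control variates, based on the same propagator, improve on them by powers of $\eps$.

\subsection{Contributions}
All results assume that $\gamma\ge0$, and that $\xi^\eps$ is a linear functional of a stationary Ornstein--Uhlenbeck (OU) process with a non-degenerate white-noise limit.

\paragraph{Main results.}
Theorem~\ref{thm:main} replaces $\vth$ by $\eps$ in the bounds of \cite{Guo26} and shows that each bound is optimal over its class. It also dispenses with the one-sided continuity required there of observables of bounded variation. Theorem~\ref{thm:exact} gives the leading constants for jumps and power-law cusps. They involve the local time of $V^0$ at zero.

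Theorem~\ref{thm:new} concerns two new control variates. The \emph{shifted} control corrects the initial value and the last step of the white-noise path. The \emph{steered} control also drives this path onto the colored one, and compensates by a likelihood ratio. Each requires one colored path and one white path per sample. For the steered control, the rate depends on the regularity of $f$ only near $v=0$.

\begin{table}[ht]
\centering\small
\caption{Variance bounds, up to constants. Here $\Lambda=\log(1/\eps)$, and $\kappa>0$ is arbitrary. The steered control gives $\eps^3$ whenever $f$ is Borel, of polynomial growth, and H\"older of exponent greater than $1/2$ near $0$.}\label{tab:rates}
\medskip
\begin{tabular}{@{}lcccc@{}}
\toprule
&\multicolumn{2}{c}{control of \cite{GM22}}&\multicolumn{2}{c}{new controls}\\
\cmidrule(lr){2-3}\cmidrule(l){4-5}
observable&\cite{Guo26}&optimal bound&shifted&steered\\
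\midrule
$\alpha$-H\"older&$\eps^{2\alpha}$&$\eps^{2\alpha}$&$\eps^{3\alpha}$&$\eps^3+\eps^{1+4\alpha-\kappa}$\\
bounded variation&$\vth$&$\eps$&$\eps^{3/2}$&$\eps^2\Lambda^2$\\
both&$\vth^{1+\alpha}$&$\eps^{1+\alpha}$&$\eps^{3(1+\alpha)/2}$&$\eps^3+\eps^{2+2\alpha-\kappa}$\\
$\alpha$-cusps, $\alpha<1/2$&$\vth^{1+2\alpha}$&$\eps^{1+2\alpha}$&$\eps^{3(1+2\alpha)/2}$&$\eps^3+\eps^{2+4\alpha-\kappa}$\\
$\alpha$-cusps, $\alpha=1/2$&$\vth^2\Lambda$&$\eps^2\Lambda$&$\eps^3\Lambda$&$\eps^3$\\
$\alpha$-cusps, $\alpha>1/2$&$\vth^2$&$\eps^2$&$\eps^3$&$\eps^3$\\
\bottomrule
\end{tabular}
\end{table}

The proofs rest on two estimates. First, after an explicit correction of order $\eps$, the colored velocity solves a white-noise inclusion up to a defect in the friction force. This defect is of order one during a total time of order $\eps$, but cancellations make its integral $O(\eps^{3/2})$ (Proposition~\ref{prop:defect}). The coupling error of order $\eps$ is therefore created only at the two ends of the time interval, and the new controls remove it there. Second, we prove a local limit theorem for the coupling error when $V^0(T)$ is confined to a window of length $\eps$ (Proposition~\ref{prop:local}). It yields the bounds without logarithms and the exact constants.

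\paragraph{Consequences.}
For the crossing indicator of \cite{Guo26}, the steered control reduces the variance of the estimators of \cite{GM22} by a further factor $O(\eps^2)$. For the severity measures of \cite{Guo26}, it gives $O(\eps^3)$ whatever the cusp exponent (Corollary~\ref{cor:test}).

\paragraph{Related techniques.}
Several ingredients come from earlier work. The comparison argument of Lemma~\ref{lem:comp} is Guo's \cite[Proposition~B.1]{Guo26}. The correction of the velocity is a first-order corrector, as in the perturbed test function method used in \cite{GM22}. The order $\eps^{3/2}=(\eps^2)^{3/4}$ is the counterpart of the order $3/4$ known for discretized occupation times \cite{NO11} and for schemes with discontinuous drift \cite{MY22}. A corrector is used for discretized occupation integrals in \cite{Occ26}. The local-time formula for the derivative of the flow is known for drifts of bounded variation \cite{AP12}.

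Making two paths meet under a change of measure is the coupling method of \cite{ATW06}, and we use it with the bridge drift of \cite{DH06}. In multilevel Monte Carlo, a weighted spring between paths appears in \cite{FG19}, and a Gaussian likelihood ratio in the last step is described in \cite[Section~5]{Gil23}. Our modulus $\omega_f$ is a variant of the averaged moduli of \cite{SP88}.

\subsection{Organization and notation}
Section~\ref{sec:model} defines the model and the three controls. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}, and Section~\ref{sec:concl} lists what remains open. Appendix~\ref{app:aux} collects auxiliary lemmas. Appendices~\ref{app:defect} and~\ref{app:local} prove the two estimates described above.

We write $\|\cdot\|_p$ for the norm of $L^p(\PP)$, $\E_t$ for the conditional expectation given $\cF_t$, and $\E[X;E]\triangleq\E[X\1_E]$. The density of $\mathcal N(0,w)$ is $\fg_w$, the length of an interval $I$ is $|I|$, and $\sgn(0)=0$. We set $x_\pm\triangleq(\pm x)\vee0$ and $\Lambda\triangleq\log(1/\eps)$. Positive constants $c,C$ never depend on $\eps$. They may depend on the model and on the exponents in the formula where they occur.

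\section{Model and mathematical preliminaries}\label{sec:model}
We fix $T,\Delta,\sigma>0$ and $v_0\in\R$.

\subsection{The dry-friction inclusion}
\begin{assumption}[affine drift]\label{ass:1}
$\bar b(v)\triangleq-\gamma v+\ell$, with $\gamma\ge0$ and $\ell\in\R$.
\end{assumption}
This covers the three regimes of \cite{Guo26}. Let $x\in\R$ and let $w$ be continuous with $w(0)=0$. By \cite[Theorem~4.17]{PR14}, there is a unique continuous function $v$ such that
\[
v(t)=x+\int_0^t\big(\bar b(v)-k\big)\dd u+w(t)
\]
for some measurable $k$ with $k(t)\in\partial\varphi(v(t))$ a.e. We write $v=\cS_x(w)$. The map $\cS_x$ is non-anticipative, and it is $2$-Lipschitz for the uniform norm \cite[Proposition~B.1]{Guo26}.

\subsection{Colored noise and coupling}
\begin{assumption}[colored noise]\label{ass:2}
We have $\xi^\eps=\br\cdot\et/\eps$, where $\br\in\R^d$ and
\[
\dd\et=-\eps^{-2}\bA\et\,\dd t+\eps^{-1}\bK\,\dd\bW,\qquad\et(0)=\et_0\sim\mathcal N(0,\bC),\qquad
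\bC\triangleq\int_0^\infty e^{-\bA\tau}\bK\bK^\top e^{-\bA^\top\tau}\dd\tau .
\]
The eigenvalues of $\bA\in\R^{d\times d}$ have positive real parts, $\bK\in\R^{d\times d'}$, and $\bW$ is a standard Brownian motion in $\R^{d'}$ independent of $\et_0$.
\end{assumption}
We work in the augmented filtration $(\cF_t)$ of $(\et_0,\bW)$, in which all martingales are continuous. Put
\[
\ba\triangleq\sigma\bA^{-\top}\br,\qquad\fs\triangleq|\bK^\top\ba|,\qquad\nu^2\triangleq\ba^\top\bC\ba,\qquad N^0\triangleq\ba^\top\bK\bW .
\]
\begin{assumption}[non-degenerate white-noise limit]\label{ass:3}
$\fs>0$.
\end{assumption}
Then $\nu^2=\int_0^\infty|\bK^\top e^{-\bA^\top\tau}\ba|^2\dd\tau$ is positive too. The coupled pair of \cite{GM22} is
\[
V^\eps\triangleq\cS_{v_0}\Big(\sigma\int_0^\cdot\xi^\eps\dd u\Big),\qquad V^0\triangleq\cS_{v_0}(N^0).
\]
The friction force $k^\eps$ of $V^\eps$ equals $\Delta\sgn V^\eps$ when $V^\eps\ne0$. When $V^\eps=0$ we take it to be the projection of $\ell+\sigma\xi^\eps$ on $[-\Delta,\Delta]$. This is legitimate because $\dot V^\eps=0$ a.e.\ on $\{V^\eps=0\}$. By \cite[Lemma~A.3]{Guo26}, for $\eps\le1/2$ and every $p\ge1$,
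\begin{equation}\label{eq:etastar}
\eta^*\triangleq1+\sup_{t\le T}|\et(t)|\quad\text{satisfies}\quad\|\eta^*\|_p\le C\Lambda^{1/2}.
\end{equation}

\subsection{The compensated velocity}\label{sec:Y}
From now on $\eps\in(0,\eps_0]$, where $\eps_0$ is sufficiently small and depends only on the model. Let
\[
\ba_\eps\triangleq\sigma(\bA^\top-\gamma\eps^2\mathbf I)^{-1}\br=\ba+O(\eps^2),\quad
\widetilde N\triangleq\ba_\eps^\top\bK\bW,\quad\fs_\eps\triangleq|\bK^\top\ba_\eps|,\quad
\bfm(\tau)\triangleq e^{-\bA^\top\tau}\ba_\eps .
\]
Note that $|\bfm(\tau)|\le Ce^{-c\tau}$. The \emph{compensated velocity} and the \emph{friction defect} are
\[
Y\triangleq V^\eps+\eps\,\ba_\eps\cdot\et,\qquad F\triangleq k^\eps-\Delta\sgn Y .
\]
Since $\bA^\top\ba_\eps=\sigma\br+\gamma\eps^2\ba_\eps$, we have the exact equation
\begin{equation}\label{eq:Y}
\dd Y=\big(\bar b(Y)-k^\eps\big)\dd t+\dd\widetilde N,\qquad\text{so that}\qquad
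Y=\cS_{Y(0)}\Big(\widetilde N-\int_0^\cdot F\,\dd u\Big).
\end{equation}
If $|Y|>|Y-V^\eps|$, then $V^\eps$ and $Y$ have the same nonzero sign. Hence
\begin{equation}\label{eq:Fsupp}
|F|\le2\Delta\,\1_{\{|Y|\le\eps|\ba_\eps\cdot\et|\}} .
\end{equation}

We treat a short final interval separately. Put $\delta\triangleq\eps^2\Lambda^2$ and $T_1\triangleq T-\delta$. We may assume $\eps^2\le\delta\le\eps^{3/2}\wedge(T/2)$. Define
\begin{gather*}
\Psi(y)\triangleq e^{-\gamma\delta}y+(\ell-\Delta\sgn y)\int_0^\delta e^{-\gamma t}\dd t,\qquad
R\triangleq\eps\,\bfm(\Lambda^2)\cdot\et(T_1),\\
G\triangleq\int_{T_1}^T\Big(e^{-\gamma(T-t)}\ba_\eps-\bfm\big(\tfrac{T-t}{\eps^2}\big)\Big)^{\!\top}\bK\,\dd\bW(t),\qquad
\overline V\triangleq\Psi(Y(T_1))+G-R .
\end{gather*}
The variable $G$ is centered Gaussian and independent of $\cF_{T_1}$, and its variance satisfies $w_\eps\sim\fs^2\delta$. The variable $R$ is centered Gaussian, with $\|R\|_p=O(\eps^n)$ for all $p$ and $n$. Variation of constants for $Y$ and $\et$ gives
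\begin{equation}\label{eq:last}
V^\eps(T)-\overline V=-\int_{T_1}^Te^{-\gamma(T-t)}\big(k^\eps(t)-\Delta\sgn Y(T_1)\big)\dd t,\qquad
|V^\eps(T)-\overline V|\le2\Delta\delta .
\end{equation}
It also shows that $\sup_{t\le T}|Y(t)|$, $\overline V$ and $V^\eps(T)$ are bounded in every $L^p$, uniformly in $\eps$.

\subsection{Classes of observables}
An \emph{observable} is a Borel function $f:\R\to\R$ with $|f(v)|\le C(1+|v|)^n$ for some $C$ and $n$.

\begin{definition}
Let $\alpha\in(0,1]$ and let $S\subset\R$ be finite and nonempty.
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=2pt]
\item $\Hol$ and $\BV$ consist of the functions with finite H\"older seminorm $[f]_\alpha$ and finite pointwise total variation $\TV(f)$, respectively.
\item As in \cite{Guo26}, $\Cusp$ consists of the locally absolutely continuous $f$ such that $[f]_{\alpha,S}\triangleq\operatorname{ess\,sup}_v\dist(v,S)^{1-\alpha}|f'(v)|$ is finite.
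\item A function $f\in\Cusp$ has \emph{power-law cusps} if, for every $u\in S$, there are $a_u^\pm\in\R$ such that $x^{1-\alpha}f'(u\pm x)\to\pm\alpha a_u^\pm$ as $x\downarrow0$ outside a null set. We then write $e_u(x)\triangleq a_u^+x_+^\alpha+a_u^-x_-^\alpha$.
\item For $h\in(0,1]$, let $I_j\triangleq[jh,(j+1)h]$ and $\osc(f;I_j)\triangleq\sup_{I_j}f-\inf_{I_j}f$. We set
\[
\omega_f(h)^2\triangleq\sup\Big\{\sum_{j\in\mathbb Z}\pi_j\osc(f;I_j)^2:\ 0\le\pi_j\le h,\ \sum_j\pi_j\le1\Big\}.
\]
\end{enumerate}
\end{definition}
The rate associated with $\Cusp$ is
\[
\psi_\alpha(h)\triangleq\begin{cases}h^{1+2\alpha},&\alpha<1/2,\\ h^2(1+\log(1/h)),&\alpha=1/2,\\ h^2,&\alpha>1/2.\end{cases}
\]

\subsection{Estimators}\label{sec:est}
A control $H$ with known mean gives an unbiased estimator of $\mathrm I^\eps$: one adds to $\E[H]$ the average of $N$ independent copies of $f(V^\eps(T))-H$. Its variance is at most $N^{-1}\E[(f(V^\eps(T))-H)^2]$.

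\paragraph{The control of Garnier and Mertz.}
Here $H=f(V^0(T))$. The asymptotic variances of the plain and the optimally scaled estimators of \cite{GM22} are
\[
\sigma^2_{J^\eps}\triangleq\Var(D^\eps),\qquad
\sigma^2_{K^\eps}\triangleq\min_{\lambda\in\R}\Var\big(f(V^\eps(T))-\lambda f(V^0(T))\big),
\]
where $D^\eps\triangleq f(V^\eps(T))-f(V^0(T))$. Clearly $\sigma^2_{K^\eps}\le\sigma^2_{J^\eps}\le\E[(D^\eps)^2]$.

\paragraph{The shifted control.}
We start a white-noise path from $Y(0)$ and end it with a Gaussian step:
\[
\widetilde Y\triangleq\cS_{Y(0)}(\widetilde N),\qquad\widetilde V\triangleq\Psi(\widetilde Y(T_1))+G,\qquad H_{\rm sh}\triangleq f(\widetilde V).
\]
Let $p_t(x,y)$ be the transition density of $V^0$, and let $p^\eps_t(x,y)$ be the same density with $\fs_\eps$ in place of $\fs$. The mean of $H_{\rm sh}$ is
\begin{equation}\label{eq:mean}
\widetilde{\mathrm I}^\eps\triangleq\iiint\fg_{\eps^2\ba_\eps^\top\bC\ba_\eps}(x-v_0)\,p^\eps_{T_1}(x,y)\,\fg_{w_\eps}\big(v-\Psi(y)\big)f(v)\,\dd x\,\dd y\,\dd v .
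\end{equation}
It is computed once for each $\eps$. It requires the scalar white-noise propagator and two Gaussian averages, whatever the dimension $d$ of the noise.

\paragraph{The steered control.}
On $[0,T_1)$, let $(\widehat Y,\theta)$ solve
\begin{equation}\label{eq:steer}
\widehat Y=\cS_{Y(0)}\Big(\widetilde N+\int_0^\cdot\theta\,\dd u\Big),\qquad\theta(t)=\frac{Y(t)-\widehat Y(t)}{T_1-t}.
\end{equation}
Since $\cS_x$ is Lipschitz and non-anticipative, Picard iteration gives a unique adapted solution. We shall see that $Q\triangleq\int_0^{T_1}\theta^2\dd t$ is bounded by a constant. Set
\begin{gather*}
\cE_1\triangleq\exp\Big(-\frac1{\fs_\eps^2}\int_0^{T_1}\theta\,\dd\widetilde N-\frac Q{2\fs_\eps^2}\Big),\qquad
\cE_2\triangleq\exp\Big(\frac{RG}{w_\eps}-\frac{R^2}{2w_\eps}\Big),\qquad\cE\triangleq\cE_1\cE_2,\\
H_{\rm st}\triangleq f(0)+\cE\big(f(\overline V)-f(0)\big).
\end{gather*}
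The weight $\cE$ does not depend on $f$. We write $\Dsh\triangleq f(V^\eps(T))-H_{\rm sh}$ and $\Dst\triangleq f(V^\eps(T))-H_{\rm st}$.

\section{Main results}\label{sec:main}
Assumptions~\ref{ass:1}--\ref{ass:3} are in force in the rest of the paper.

\subsection{Variance rates}
\begin{theorem}[Optimal bounds]\label{thm:main}
For every observable $f$ and every $\eps\in(0,\eps_0]$,
\begin{equation}\label{eq:main}
\E[(D^\eps)^2]\le C\,\omega_f(\eps)^2 .
\end{equation}
In particular, with constants independent of $f$ and $\eps$:
\begin{enumerate}[label={\rm(\alph*)},itemsep=1pt,topsep=2pt]
\item if $f\in\Hol$, then $\E[(D^\eps)^2]\le C[f]_\alpha^2\,\eps^{2\alpha}$;
\item if $f\in\BV$, then $\E[(D^\eps)^2]\le C\TV(f)^2\,\eps$;
\item if $f\in\Hol\cap\BV$, then $\E[(D^\eps)^2]\le C[f]_\alpha\TV(f)\,\eps^{1+\alpha}$;
\item if $f\in\Cusp$, then $\E[(D^\eps)^2]\le C_{\alpha,S}[f]_{\alpha,S}^2\,\psi_\alpha(\eps)$.
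\end{enumerate}
Each of these four bounds is optimal: for all sufficiently small $\eps$, some nonconstant $f$ in the class satisfies the reverse inequality, with a positive constant independent of $\eps$. In {\rm(b)} and {\rm(d)}, $f$ can be chosen independent of $\eps$.
\end{theorem}

To describe the constants, let $L(t)\triangleq|V^0(t)|-|v_0|-\int_0^t\sgn(V^0)\,\dd V^0$ be the local time of $V^0$ at zero. With a standard normal variable $\mathcal G$ independent of $\bW$, put
\begin{equation}\label{eq:Xi}
\Pi(t)\triangleq\exp\Big(-\gamma t-\frac{2\Delta}{\fs^2}L(t)\Big),\qquad
\Xi\triangleq\nu\sqrt{1+\Pi(T)^2}\;\mathcal G .
\end{equation}
The variable $\Xi$ describes the rescaled coupling error. One part of this error is created at time $T$. The other is created at time $0$ and damped by the factor $\Pi(T)$. By Proposition~\ref{prop:local}, the pair $(V^0(T),\Xi)$ has a continuous density $q(u,z)$, and the functions
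\[
M_r(u)\triangleq\int_\R|z|^rq(u,z)\,\dd z,\qquad r>0,
\]
are bounded, integrable and strictly positive.

\begin{theorem}[Exact asymptotics]\label{thm:exact}
Let $\mathcal V(\eps)$ be any one of $\E[(D^\eps)^2]$, $\sigma^2_{J^\eps}$ and $\sigma^2_{K^\eps}$, and let $\eps\downarrow0$.
\begin{enumerate}[label={\rm(\alph*)},itemsep=1pt,topsep=2pt]
\item If $f\in\BV$, then
\[
\frac{\mathcal V(\eps)}\eps\to\sum_{u\in\R}\big(f(u+)-f(u-)\big)^2M_1(u).
\]
\item If $\alpha<1/2$ and $f\in\Cusp$ has power-law cusps, then
\[
\frac{\mathcal V(\eps)}{\eps^{1+2\alpha}}\to\sum_{u\in S}M_{1+2\alpha}(u)\int_\R\big(e_u(x+1)-e_u(x)\big)^2\dd x .
\]
\item If $\alpha=1/2$ and $f\in\Cusp$ has power-law cusps, then
\[
\frac{\mathcal V(\eps)}{\eps^2\log(1/\eps)}\to\frac14\sum_{u\in S}\big((a_u^+)^2+(a_u^-)^2\big)M_2(u).
\]
\item If $\alpha>1/2$ and $f\in\Cusp$, then $\eps^{-2}\mathcal V(\eps)\to\int_\R f'(u)^2M_2(u)\,\dd u$.
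\end{enumerate}
\end{theorem}

Faster rates thus require a different control.

\begin{theorem}[Corrected controls]\label{thm:new}
Let $f$ be an observable.
\begin{enumerate}[label={\rm(\alph*)},itemsep=1pt,topsep=2pt]
\item For $\eps\in(0,\eps_0]$, we have $\E[H_{\rm sh}]=\E[H_{\rm st}]=\widetilde{\mathrm I}^\eps$.
\item For $\eps\in(0,\eps_0]$, we have $\E[(\Dsh)^2]\le C\omega_f(\eps^{3/2})^2$, with $C$ independent of $f$. Hence $\Dsh$ satisfies the upper bounds {\rm(a)--(d)} of Theorem~\ref{thm:main} with $\eps^{3/2}$ in place of $\eps$.
\item Fix $\kappa\in(0,1)$, and let $f^{[\eps]}(v)\triangleq f\big((-\eps^{1-\kappa})\vee(v\wedge\eps^{1-\kappa})\big)$. As $\eps\downarrow0$,
\begin{equation}\label{eq:st}
\E[(\Dst)^2]=O\big(\eps^{3-\kappa}+\omega_{f^{[\eps]}}(\delta)^2\big).
\end{equation}
If $f(v)-f(0)=O(|v|^\alpha)$ as $v\to0$ for some $\alpha>0$, then $\eps^{3-\kappa}$ can be replaced by $\eps^3$.
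\item If $f$ is $\alpha$-H\"older on some neighborhood of $0$, with $\alpha>1/2$, then $\E[(\Dst)^2]=O(\eps^3)$.
\end{enumerate}
The implicit constants in {\rm(c)} and {\rm(d)} may depend on $f$, and in {\rm(c)} on $\kappa$.
\end{theorem}

\subsection{Consequences}
\begin{corollary}[Singularities at zero velocity]\label{cor:zero}
For every $\kappa>0$ and every fixed observable $f$, as $\eps\downarrow0$,
\[
\E[(\Dst)^2]=\begin{cases}
O(\eps^{1-\kappa}),&\text{without further assumption},\\
O(\eps^3+\eps^{1+4\alpha-\kappa}),&f\in\Hol,\\
O(\eps^2\log^2(1/\eps)),&f\in\BV,\\
O(\eps^3+\eps^{2+2\alpha-\kappa}),&f\in\Hol\cap\BV,\\
O(\eps^3+\eps^{2+4\alpha-\kappa}),&f\in\Cusp .
\end{cases}
\]
\end{corollary}

\begin{corollary}[Reliability observables]\label{cor:test}
Let $v_f>0$ and $\eps\downarrow0$. For $f(v)=\1_{\{|v|\ge v_f\}}$,
\[
\sigma^2_{K^\eps}\sim\sigma^2_{J^\eps}\sim\big(M_1(v_f)+M_1(-v_f)\big)\eps,\qquad
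\Var(\Dsh)=O(\eps^{3/2}),\qquad\Var(\Dst)=O(\eps^3).
\]
For $f(v)=(|v|-v_f)_+^\alpha\wedge1$ with $\alpha\in(0,1]$, both $\sigma^2_{K^\eps}$ and $\sigma^2_{J^\eps}$ are equivalent to a positive multiple of $\psi_\alpha(\eps)$, whereas $\Var(\Dsh)=O(\psi_\alpha(\eps^{3/2}))$ and $\Var(\Dst)=O(\eps^3)$.
\end{corollary}

\begin{remark}[Comparison with reported simulations]
Let $\gamma=\ell=0$, $w=\fs^2T$ and $z=|u|+|v_0|$. Girsanov's theorem and the joint law of Brownian motion and its local time, used as in \cite{KS84}, give
\begin{multline*}
M_1(u)=\nu\sqrt{\tfrac2\pi}\;e^{-\frac{\Delta(|u|-|v_0|)}{\fs^2}-\frac{\Delta^2T}{2\fs^2}}
\Big[\sqrt2\big(\fg_w(u-v_0)-\fg_w(z)\big)\\
-\int_0^\infty\sqrt{1+e^{-4\Delta l/\fs^2}}\;e^{\Delta l/\fs^2}\fg_w'(z+l)\,\dd l\Big].
\end{multline*}
The test problem of \cite{Guo26} has $\fs^2=2$, $\nu=\Delta=T=1$, $v_0=0.5$ and $v_f=2$, for which $M_1(2)+M_1(-2)\approx0.100$. The entries of \cite[Table~2]{Guo26} give $\sigma^2_{J^\eps}/\eps\approx0.101$, $0.108$ and $0.098$ at $\eps=0.1$, $0.05$ and $0.02$, with standard errors of about $2$--$3\%$.
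\end{remark}

\section{Proofs of the main results}\label{sec:proofs}
We use the results of the appendices, which do not depend on this section. Write $V\triangleq V^0(T)$ and $Z\triangleq V^\eps(T)-V$. For a nonnegative or integrable variable $X$, Fubini's theorem gives
\begin{equation}\label{eq:slice}
\E[X]=\int_\R\eps^{-1}\E\big[X;V\in[u,u+\eps)\big]\dd u .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}
Proposition~\ref{prop:local}(ii) with $p=3$ is the hypothesis of Lemma~\ref{lem:transfer} with $h=\eps$. This proves \eqref{eq:main}, and Lemma~\ref{lem:modulus} gives (a)--(d).

For optimality in (a), consider $\eps^\alpha\sin(v/\eps)$ and $\eps^\alpha\cos(v/\eps)$. Both have $[f]_\alpha\le2$. The two values of $\E[(D^\eps)^2]$ add up to $4\eps^{2\alpha}\E[\sin^2(Z/2\eps)]$. By \eqref{eq:slice}, Fatou's lemma and Proposition~\ref{prop:local}(iii), the lower limit of the last expectation is at least $\E[\sin^2(\Xi/2)]>0$.

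For (c), take $f(v)=\eps^\alpha((v/\eps)_+\wedge1)$, so that $[f]_\alpha=1$ and $\TV(f)=\eps^\alpha$. By Proposition~\ref{prop:local}(iii) at $u=0$, the quantity $\eps^{-1-2\alpha}\E[(D^\eps)^2]$ has a positive limit.

For (b) and (d), apply Theorem~\ref{thm:exact} to $\1_{[0,\infty)}$ and to $|v-u|^\alpha\wedge1$ with $u\in S$. The proof of that theorem uses only the upper bounds above. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}
Here constants may depend on $f$. We first treat $\mathcal V(\eps)=\E[(D^\eps)^2]$.

(a) Suppose that $f$ is constant on each side of a point $u$. Then $(D^\eps)^2=g((V-u)/\eps,Z/\eps)$, where $g(x,z)=(f(u+x+z)-f(u+x))^2$. This function is bounded, a.e.\ continuous, and zero for $|x|>|z|$. Also $\int g(x,z)\dd x=(f(u+)-f(u-))^2|z|$. Proposition~\ref{prop:local}(iii) gives the claim. The claim extends to finite sums of such steps at distinct points. Indeed, the cross terms vanish unless $|Z|\ge c$, and this event has probability $O(\eps^2)$.

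For general $f\in\BV$, enumerate the discontinuities as $u_1,u_2,\dots$. Let $f_n$ be a sum of steps at $u_1,\dots,u_n$ such that $f-f_n$ is continuous at these points. Then $\TV(f-f_n)\le2\TV(f)$. By compactness and the existence of limits at $\pm\infty$,
\[
\limsup_{h\downarrow0}\sup_j\osc(f-f_n;I_j)\le\iota_n\triangleq\sup_{i>n}\big(|f(u_i)-f(u_i-)|+|f(u_i+)-f(u_i)|\big),
\]
and $\iota_n\to0$. By \eqref{eq:bvmod}, $\limsup_{\eps\downarrow0}\eps^{-1}\omega_{f-f_n}(\eps)^2\le2\TV(f)\iota_n$. We conclude by applying \eqref{eq:main} to $f-f_n$, using Minkowski's inequality and letting $n\to\infty$.

(b) Partition $\R$ into intervals $B_u$, $u\in S$, according to the nearest point of $S$. The functions
\[
g_\eps(x,z)=\eps^{-2\alpha}\big(f(u+\eps x+\eps z)-f(u+\eps x)\big)^2\1_{B_u}(u+\eps x)
\]
converge locally uniformly to $(e_u(x+z)-e_u(x))^2$. By \eqref{eq:cusp} they are bounded by $C(1+|z|)^2(1+|x|)^{2\alpha-2}$, and $2\alpha-2<-1$. Proposition~\ref{prop:local}(iii) therefore applies. By scaling, the integral of the limit in $x$ is $|z|^{1+2\alpha}\int(e_u(x+1)-e_u(x))^2\dd x$. Summing over $u$ gives the result.

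(c) By \eqref{eq:cusp} and Proposition~\ref{prop:local}(ii), for every interval $I$ of length $\eps$,
\[
\E[(D^\eps)^2;V\in I]\le\frac{C\eps^2}{1+\dist(I,S)/\eps},\qquad\E[(D^\eps)^2;\dist(V,S)\ge1]\le C\eps^2 .
\]
Hence the regions $\dist(V,S)\le2\eps\Lambda$ and $\dist(V,S)\ge1/(2\Lambda)$ contribute $O(\eps^2\log\Lambda)$. It remains to sum over the intervals $[u_\eps,u_\eps+\eps)$, where $u_\eps=u\pm j\eps$, $u\in S$, and $j$ is an integer with $\Lambda\le j\le1/(\eps\Lambda)$.

Fix $u$ and the sign. For any choice of $j=j(\eps)$ in this range, $u_\eps\to u$ and
\[
g_\eps(x,z)=\frac j\eps\big(f(u_\eps+\eps x+\eps z)-f(u_\eps+\eps x)\big)^2\1_{[0,1)}(x)\to\tfrac14(a_u^\pm)^2z^2\1_{[0,1)}(x)
\]
locally uniformly. Moreover $g_\eps\le C(1+|z|)^2\1_{[0,1)}(x)$ by \eqref{eq:cusp}. Proposition~\ref{prop:local}(iii) yields
\[
\E\big[(D^\eps)^2;V\in[u_\eps,u_\eps+\eps)\big]=\frac{\eps^2}j\Big(\tfrac14(a_u^\pm)^2M_2(u)+o(1)\Big).
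\]
The error is uniform in $j$, because $j(\eps)$ was arbitrary. The sum of $1/j$ over the range is equivalent to $\Lambda$, which proves (c).

(d) Apply \eqref{eq:slice} to $X=(D^\eps/\eps)^2$. Let $u\notin S$ be a point of differentiability of $f$. Then $\eps^{-1}(f(u+\eps x+\eps z)-f(u+\eps x))\to f'(u)z$ locally uniformly. By \eqref{eq:cusp} and Proposition~\ref{prop:local}(iii), the integrand in \eqref{eq:slice} tends to $f'(u)^2M_2(u)$. By \eqref{eq:cusp} and Proposition~\ref{prop:local}(ii), it is bounded by $C\dist(u,S)^{2\alpha-2}$, which is locally integrable. For large $n$, the region $|u|>n$ contributes at most $C\E[(1+|Z|/\eps)^2;|V|\ge n-1]$. This tends to $0$ as $n\to\infty$, uniformly in $\eps$. Dominated convergence proves (d).

\emph{Passage to the variances.} We have $\sigma^2_{J^\eps}=\E[(D^\eps)^2]-\E[D^\eps]^2$ and
\[
\sigma^2_{K^\eps}=\sigma^2_{J^\eps}-\frac{\Cov(D^\eps,f(V))^2}{\Var f(V)},
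\]
where the last term is omitted if $\Var f(V)=0$. Let $b(\eps)$ be the normalizing rate. It suffices to show that $\E[D^\eps h(V)]=o(b(\eps)^{1/2})$ for $h=1$ and $h=f$.

In (a)--(c), $f$ is a.s.\ differentiable at $V$ and $Z/\eps$ is tight, so $D^\eps/\eps$ is tight. Since $b(\eps)/\eps^2\to\infty$, the variables $D^\eps/b(\eps)^{1/2}$ tend to $0$ in probability. They are bounded in $L^2$, so they tend to $0$ weakly in $L^2$. In (d), repeat the argument above with $X=h(V)D^\eps/\eps$. The integrand tends to $h(u)f'(u)\int zq(u,z)\dd z$, which vanishes because $q$ is even in $z$. \qed

\subsection{Proof of Theorem~\ref{thm:new}}
(a) For $H_{\rm sh}$ this is \eqref{eq:mean}. Let $\hat k$ be the friction force of $\widehat Y$, and put $g=\gamma(Y-\widehat Y)+\Delta\sgn Y-\hat k$. Monotonicity of $\partial\varphi$ gives $g\theta\ge0$. By \eqref{eq:Y} and \eqref{eq:steer}, the derivative of $Y-\widehat Y=(T_1-t)\theta$ is $-g-F-\theta$. Hence $\theta(0)=0$ and $\dot\theta=-(g+F)/(T_1-t)$. Lemma~\ref{lem:comp} gives
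\begin{equation}\label{eq:theta}
|\theta(t)|\le2\sup_{t'\le t}\Big|\int_0^{t'}\frac{F(r)}{T_1-r}\dd r\Big|\le4\Delta\log\frac{T_1}{T_1-t}.
\end{equation}
It follows that $Q\le C$, and that $\widehat Y$ extends to $T_1$ with $\widehat Y(T_1)=Y(T_1)$.

By Novikov's criterion and Girsanov's theorem, $\cE_1\cdot\PP$ is a probability that agrees with $\PP$ on $\cF_0$. Under it, $\widetilde N+\int_0^\cdot\theta\,\dd u$ is an $(\cF_t)$-Brownian motion on $[0,T_1]$ with variance $\fs_\eps^2$ per unit time. So $Y(T_1)=\widehat Y(T_1)$ has the law that $\widetilde Y(T_1)$ has under $\PP$. Given $\cF_{T_1}$, the factor $\cE_2$ changes the law of $G$ to $\mathcal N(R,w_\eps)$. Therefore $\E[\cE]=1$, and $\overline V$ has under $\cE\cdot\PP$ the law of $\widetilde V$ under $\PP$. This proves (a).

(b) By \eqref{eq:last} and the definition of $\Psi$,
\[
|V^\eps(T)-\widetilde V|\le|Y(T_1)-\widetilde Y(T_1)|+4\Delta\delta+|R| .
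\]
Take $h=\eps^{3/2}$. We have $\delta\le h$ and $\E[|R/h|^3]\le Ch$. Lemma~\ref{lem:cond} then shows that $X=\widetilde V$ and $X'=V^\eps(T)$ satisfy the hypothesis of Lemma~\ref{lem:transfer}. The four special cases follow from Lemma~\ref{lem:modulus}.

(c) In this part, $\Gamma$ denotes a nonnegative random variable such that $\limsup_{\eps\downarrow0}\|\Gamma\|_p<\infty$ for every $p$. It may change from line to line. We use the decomposition
\begin{equation}\label{eq:split}
\Dst=\big[f(V^\eps(T))-f(\overline V)\big]+(1-\cE)\big(f(\overline V)-f(0)\big).
\end{equation}

\emph{Step 1 (the cost of steering).} Fix $\beta\in(0,1/4)$. Proposition~\ref{prop:defect}, with an exponent in $(\beta,1/4)$, and Kolmogorov's criterion give
\[
\Big|\int_r^tF\,\dd u\Big|\le\Gamma\eps^{3/2}(t-r)^\beta\qquad\text{for all }0\le r\le t\le T .
\]
Integrating by parts with the primitive $-\int_r^{T_1}F\,\dd u$, we obtain
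\[
\Big|\int_0^t\frac{F(r)}{T_1-r}\dd r\Big|\le\Gamma\eps^{3/2}(T_1-t)^{\beta-1},\qquad t<T_1 .
\]
Let $\varsigma\triangleq\eps^2\vee\sup\{t\in[0,T_1]:F=0\text{ on }(T_1-t,T_1]\}$. For $t\in(T_1-\varsigma,T_1)$, the integral of $F(r)/(T_1-r)$ over $(T_1-\varsigma,t)$ vanishes if $\varsigma>\eps^2$. If $\varsigma=\eps^2$, its modulus is at most $2\Delta\log(\eps^2/(T_1-t))$. By \eqref{eq:theta},
\begin{equation}\label{eq:Q}
Q\le\Gamma\eps^3\varsigma^{2\beta-1}+C\eps^2\1_{\{\varsigma=\eps^2\}}\le\Gamma\eps^3\varsigma^{2\beta-1},
\end{equation}
where the last inequality uses $4\beta<1$.

If $\varsigma<T_1$, then \eqref{eq:Fsupp} and continuity provide a time in $[T_1-\varsigma,T_1]$ at which $|Y|\le C\eps\eta^*$. By \eqref{eq:Y}, the supremum of $|Y|$ and its H\"older seminorm of exponent $2\beta<1/2$ are of type $\Gamma$. In both cases $\varsigma<T_1$ and $\varsigma=T_1$, we get $|Y(T_1)|\le C\eps\eta^*+\Gamma\varsigma^{2\beta}$. Moreover $\eps\eta^*+\delta+|G|+|R|\le\Gamma\eps^{4\beta}\le\Gamma\varsigma^{2\beta}$. Therefore
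\begin{equation}\label{eq:gap}
|\overline V|+\eps\le\Gamma\varsigma^{2\beta}.
\end{equation}

\emph{Step 2 (a pointwise bound on the weight).} Fix $\kappa'>0$. For $n\ge0$, let $\tau_n$ be the first time at which $\int_0^t\theta^2\dd u$ reaches $4^n\eps^3$, or $T_1$ if there is none. By the Burkholder--Davis--Gundy inequality,
\[
\sum_{n\ge0}2^{-n(1+2\kappa')}\eps^{-3/2}\Big|\int_0^{\tau_n}\theta\,\dd\widetilde N\Big|
\]
is of type $\Gamma$. For the least $n$ with $Q<4^n\eps^3$, we have $\tau_n=T_1$ and $4^n\le4(1+Q/\eps^3)$. Thus
\[
\Big|\int_0^{T_1}\theta\,\dd\widetilde N\Big|\le\Gamma\eps^{3/2}(1+Q/\eps^3)^{1/2+\kappa'}.
\]
Also $Q\le CQ^{1/2}$, $|\log\cE_2|\le\Gamma\eps^2$ and $\varsigma\le T$. With \eqref{eq:Q}, this gives
\[
|\log\cE|\le\Gamma\eps^{3/2}\varsigma^{-(1-2\beta)(1/2+\kappa')}.
\]
The weight $\cE_1$ is of type $\Gamma$ because $Q\le C$. So is $\cE_2$, because $\E[\cE_2^p]=\E[\exp(p(p-1)R^2/(2w_\eps))]$ and $\Var(R)/w_\eps\to0$. We now use $|\cE-1|\le(1+\cE)|\log\cE|$ and \eqref{eq:gap}. The exponent $(1-2\beta)(1/2+\kappa')/(2\beta)$ takes every value above $1/2$. Hence
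\begin{equation}\label{eq:weight}
|\cE-1|\le\Gamma\eps^{3/2}(|\overline V|+\eps)^{-\varrho}\qquad\text{for every }\varrho>1/2 .
\end{equation}

\emph{Step 3 (the second term of \eqref{eq:split}).} The variable $\overline V+R$ has a bounded density by Lemma~\ref{lem:cond}(i), and $\PP(|R|>\delta)\le C\delta$. Consequently,
\begin{equation}\label{eq:Vbar}
\PP(\overline V\in I)\le C\delta\quad\text{if }|I|=\delta,\qquad\E\big[(|\overline V|+\eps)^{-b}\big]\le C\quad\text{if }0<b<1 .
\end{equation}
By H\"older's inequality, $\E[\Gamma(|\overline V|+\eps)^{-b}]=O(1)$ for every $b\in(0,1)$.

For a general observable, $|f(\overline V)-f(0)|\le\Gamma$. Take $2\varrho=1+\kappa/2$ in \eqref{eq:weight}. The square of the second term is then at most $\Gamma\eps^{3-\kappa}(|\overline V|+\eps)^{-1+\kappa/2}$, whose mean is $O(\eps^{3-\kappa})$. If $f(v)-f(0)=O(|v|^\alpha)$ near $0$, we may assume $\alpha<1$, and then $|f(\overline V)-f(0)|\le\Gamma|\overline V|^\alpha$. With $2\varrho=1+\alpha$, the square is at most $\Gamma\eps^3(|\overline V|+\eps)^{\alpha-1}$, whose mean is $O(\eps^3)$.

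\emph{Step 4 (the first term of \eqref{eq:split}).} By \eqref{eq:Y} and \eqref{eq:etastar},
\[
\Omega_\eps\triangleq\sup_{T_1\le t\le T}|V^\eps(t)-Y(T_1)|\le\Gamma\sqrt\delta=\Gamma\eps\Lambda .
\]
If $|Y(T_1)|>\Omega_\eps$, then $V^\eps$ has the sign of $Y(T_1)$ on $[T_1,T]$, and \eqref{eq:last} gives $V^\eps(T)=\overline V$. Otherwise $|V^\eps(T)|$ and $|\overline V|$ are at most $2\Omega_\eps+2\Delta\delta$. Hence $f$ can be replaced by $f^{[\eps]}$ in the first term, except on the event $\{2\Omega_\eps+2\Delta\delta>\eps^{1-\kappa}\}$. This event has probability $O(\eps^n)$ for every $n$, so its contribution is $O(\eps^3)$ by polynomial growth. Finally, \eqref{eq:last} and \eqref{eq:Vbar} allow us to apply Lemma~\ref{lem:transfer} with $h=\delta$:
\[
\E\big[\big(f^{[\eps]}(V^\eps(T))-f^{[\eps]}(\overline V)\big)^2\big]\le C\omega_{f^{[\eps]}}(\delta)^2 .
\]
This proves (c).

(d) The function $f^{[\eps]}$ is constant on all but $O(\eps^{1-\kappa}/\delta)$ of the intervals $[j\delta,(j+1)\delta]$. If $f$ is $\alpha$-Hölder near $0$, it follows that
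\begin{equation}\label{eq:locmod}
\omega_{f^{[\eps]}}(\delta)^2=O(\eps^{1-\kappa}\delta^{2\alpha}).
\end{equation}
For $\alpha>1/2$ and small $\kappa$, this is $O(\eps^3)$, and (d) follows from (c). \qed

\subsection{Proofs of the corollaries}
\begin{proof}[Proof of Corollary~\ref{cor:zero}]
We apply Theorem~\ref{thm:new}(c) with a smaller $\kappa$, in order to absorb logarithms. The first two cases follow from \eqref{eq:locmod}, which holds with $\alpha=0$ for every observable. Passing from $f$ to $f^{[\eps]}$ increases none of $[f]_\alpha$, $\TV(f)$ and $[f]_{\alpha,S}$. The other cases therefore follow from Lemma~\ref{lem:modulus} with $h=\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
The indicator has unit jumps at $\pm v_f$. The second observable belongs to $\Cusp$ with $S=\{\pm v_f\}$ and has power-law cusps, with $a^+_{v_f}=a^-_{-v_f}=1$. Both vanish near $0$. Apply Theorem~\ref{thm:exact} and Theorem~\ref{thm:new}(b),(d).
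\end{proof}

\section{Conclusion}\label{sec:concl}
Under Assumptions~\ref{ass:1}--\ref{ass:3}, the worst-case variance of the control of \cite{GM22} is determined up to constants for the observables of bounded variation and the cusp classes. The second moment $\E[(D^\eps)^2]$ is determined up to constants for all four classes of \cite{Guo26}. The leading error comes from the two ends of the time interval. Removing it gives the scale $\eps^{3/2}$, and steering then gives variance $O(\eps^3)$ for observables that are H\"older of exponent greater than $1/2$ near zero velocity.

We have not proved lower bounds for the two new controls, and we have neither analyzed nor tested their time discretization. The bias of order $\eps^2$ suggested by the experiments of \cite{Guo26} is not addressed here.

\appendix
\begin{center}{\Large\bfseries Appendices}\end{center}

\section{Auxiliary lemmas}\label{app:aux}
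\subsection{Comparison and density bounds}
The first lemma is the argument of \cite[Proposition~B.1]{Guo26}, with an arbitrary initial value. The second is standard.

\begin{lemma}[Comparison]\label{lem:comp}
Suppose that $z(u)=z(r)-\int_r^ug\,\dd t'+h(u)$ on $[r,t]$, where $h$ is continuous, $g$ is integrable and $gz\ge0$ a.e. Then $|z(t)|\le|z(r)|+2\sup_{[r,t]}|h|$.
\end{lemma}
\begin{proof}
Let $H=\sup_{[r,t]}|h|$. The function $z-h$ is absolutely continuous and starts at $z(r)$. Wherever $z-h>H$, we have $z>0$, so that $(z-h)'=-g\le0$ a.e. Hence $z-h\le|z(r)|\vee H$. The same holds for $h-z$.
\end{proof}

\begin{lemma}[Conditional densities]\label{lem:density}
Let $X$ be one of $V^0$, $Y$ and $\widetilde Y$. For $0\le r<t\le T$, the conditional law of $X(t)$ given $\cF_r$ has a density bounded by $C(t-r)^{-1/2}$.
\end{lemma}
\begin{proof}
Condition on an event of $\cF_r$ with positive probability, and shift time so that $r=0$. After multiplication by $e^{\gamma t}$ and a deterministic bi-Lipschitz time change, $X$ is a standard Brownian motion with an adapted drift $b$, where $|b|\le C$. Fix $w>0$ and put $\mu(t)=\sup_x\E[\fg_w(X(t)-x)]<\infty$. It\^o's formula gives
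\[
\E[\fg_w(X(t)-x)]=\E[\fg_{w+t}(X(0)-x)]+\int_0^t\E\big[b(u)\fg'_{w+t-u}(X(u)-x)\big]\dd u .
\]
For $a\ge w$ we have $|\fg_a'|\le Ca^{-1/2}\fg_{2a}$ and $\fg_{2a}=\fg_w*\fg_{2a-w}$. Thus $\mu(t)\le Ct^{-1/2}+C\int_0^t(t-u)^{-1/2}\mu(u)\dd u$. One iteration and Gronwall's lemma give $\mu(t)\le Ct^{-1/2}$, uniformly in $w$. Let $w\downarrow0$.
\end{proof}

The process $V^0$ spends zero time at $0$ \cite[Lemma~A.1]{Guo26}. It is therefore a diffusion with constant nonzero diffusion coefficient and drift $\mathfrak b=\bar b-\Delta\sgn$, and $|\mathfrak b(x)-\mathfrak b(y)|\le C(1\vee|x-y|)$. For such diffusions, \cite[Theorem~1.2]{MPZ21} states that $p_t(x,y)$ is continuous in $(x,y)$ and obeys two-sided Gaussian bounds. We use only the continuity and the inequalities $0<p_t(x,y)\le Ct^{-1/2}$ for $t\le T$. Continuity in $(t,x,y)$ follows by bounded convergence from $p_{r+t}(x,y)=\E[p_r(\cS_x(N^0)(t),y)]$.

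\subsection{Two lemmas on observables}
\begin{lemma}[From local moments to observables]\label{lem:transfer}
Let $X,X'$ be real random variables, let $h\in(0,1]$, and put $n=1+|X'-X|/h$. Suppose that $\E[n^3]\le K$, and that $\E[n^3;X\in I]\le Kh$ for every interval $I$ of length $h$. Then $\E[(f(X')-f(X))^2]\le CK\omega_f(h)^2$ for every observable $f$, with an absolute constant $C$.
\end{lemma}
\begin{proof}
Write $o_j=\osc(f;I_j)$. If $X\in[jh,(j+1)h)$, then the intervals $I_{j+i}$ with $|i|\le n$ cover the segment between $X$ and $X'$. By the Cauchy--Schwarz inequality,
\[
(f(X')-f(X))^2\le3n\sum_{|i|\le n}o_{j+i}^2\le12n^3\sum_{i\in\mathbb Z}\frac{o_{j+i}^2}{(1+|i|)^2}.
\]
The weights $\pi_j=K^{-1}\E[n^3;X\in[jh,(j+1)h)]$ and all their translates are admissible in the definition of $\omega_f(h)$. Take expectations and sum over $j$, then over $i$.
\end{proof}

\begin{lemma}[The modulus on the four classes]\label{lem:modulus}
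For $f$ in $\Hol$, $\BV$, $\Hol\cap\BV$ and $\Cusp$, the quantity $\omega_f(h)^2$ is bounded respectively by
\[
[f]_\alpha^2h^{2\alpha},\qquad\TV(f)^2h,\qquad[f]_\alpha\TV(f)h^{1+\alpha},\qquad C_{\alpha,S}[f]_{\alpha,S}^2\psi_\alpha(h).
\]
Moreover, for $f\in\Cusp$ and $v,z\in\R$,
\begin{equation}\label{eq:cusp}
|f(v+z)-f(v)|\le C_{\alpha,S}[f]_{\alpha,S}\,h^\alpha\Big(1+\frac{|z|}h\Big)\Big(1+\frac{\dist(v,S)}h\Big)^{\alpha-1}.
\end{equation}
\end{lemma}
\begin{proof}
The first bound follows from $\sum_j\pi_j\le1$. The next two follow from $\pi_j\le h$ and $\sum_j\osc(f;I_j)\le\TV(f)$, which give
\begin{equation}\label{eq:bvmod}
\omega_f(h)^2\le h\TV(f)\sup_j\osc(f;I_j).
\end{equation}

Now let $[f]_{\alpha,S}\le1$ and $d_v=\dist(v,S)$. Integrating $|f'(x)|\le\sum_{u\in S}|x-u|^{\alpha-1}$ gives $|f(v+z)-f(v)|\le C_{\alpha,S}|z|^\alpha$. This implies \eqref{eq:cusp} when $d_v\le h$. We also have $|f(v+z)-f(v)|\le C_{\alpha,S}|z|d_v^{\alpha-1}$, by the bound on $f'$ if $|z|\le d_v/2$ and by the H\"older bound otherwise. This implies \eqref{eq:cusp} when $d_v>h$. Separating the indices with $d_{jh}\ge1$ from the others, we find
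\[
\omega_f(h)^2\le C_{\alpha,S}\Big(h^2+h^{1+2\alpha}\sum_{1\le n\le1+1/h}n^{2\alpha-2}\Big)\le C_{\alpha,S}\psi_\alpha(h).\qedhere
\]
\end{proof}

\section{The friction defect}\label{app:defect}
\begin{proposition}\label{prop:defect}
For every $\beta\in(0,1/4)$ and $p\ge1$, and for all $0\le r\le t\le T$,
\[
\Big\|\sup_{r\le u\le t}\Big|\int_r^uF\,\dd t'\Big|\,\Big\|_p\le C\eps^{3/2}(t-r)^\beta .
\]
\end{proposition}

The proof combines two bounds. The time spent in the layer $|Y|\lesssim\eps$ is $O(\eps)$, and the conditional mean of $\int F$ is $O(\eps^2)$. The square of $\int F$ is then of the order of their product. We use the notation
\[
y\triangleq Y/\eps,\qquad\Theta_n\triangleq\frac{(1+|\et|)^n}{1+y^2}\quad(n\ge1),
\]
and the bound $\E_r[(1+|\et(u)|)^n]\le C(1+|\et(r)|)^n$ for $u\ge r$.

\begin{lemma}[Occupation of the layer]\label{lem:occ}
For $0\le r\le t\le T$ and $p\ge2$,
\begin{align}
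\E_r\int_r^t\Theta_n\,\dd u&\le C\eps\sqrt{t-r}+C\delta(1+|\et(r)|)^n,\label{eq:occ1}\\
\Big\|\int_r^t\Theta_n\,\dd u\Big\|_p&\le C\eps\sqrt{t-r}+C\delta\Lambda^{n/2}.\label{eq:occ2}
\end{align}
\end{lemma}
\begin{proof}
The times $u\le r+2\delta$ contribute at most the last term of \eqref{eq:occ1}. For $u>r+2\delta$, variation of constants gives
\[
\et(u)=e^{-\bA\Lambda^2}\et(u-\delta)+\et',\qquad|Y(u)-e^{-\gamma\delta}Y(u-\delta)-G'|\le C\delta\le C\eps .
\]
Here $(\et',G')$ is Gaussian and independent of $\cF_{u-\delta}$, and $\et'$ has bounded moments. Therefore
\[
\Theta_n(u)\le\frac{C(1+|\et'|)^n}{1+\eps^{-2}(e^{-\gamma\delta}Y(u-\delta)+G')^2}+C\delta|\et(u-\delta)|^n .
\]
Freeze $(\et',G')$ and apply Lemma~\ref{lem:density} to $Y(u-\delta)$. This gives $\E_r[\Theta_n(u)]\le C\eps(u-r)^{-1/2}+C\delta(1+|\et(r)|)^n$, and \eqref{eq:occ1} follows.

For \eqref{eq:occ2} we use the classical Garsia--Neveu argument. Let $A_u=\int_r^u\Theta_n\,\dd t'$ and $\Upsilon=C\eps\sqrt{t-r}+C\delta(\eta^*)^n$. By \eqref{eq:occ1}, $\E_u[A_t-A_u]\le\E_u[\Upsilon]$ for $u\in[r,t]$. Hence
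\[
\E[A_t^p]=p\,\E\int_r^t(A_t-A_u)\,\dd(A_u^{p-1})\le p\,\E[\Upsilon A_t^{p-1}].
\]
Thus $\|A_t\|_p\le p\|\Upsilon\|_p$, and we conclude by \eqref{eq:etastar}.
\end{proof}

\begin{lemma}[Cancellation]\label{lem:pot}
For $0\le r\le t\le T$, we have $\big|\E_r\int_r^tF\,\dd u\big|\le C\eps^2(1+|\et(r)|)^4$.
\end{lemma}
\begin{proof}
\emph{Step 1 (Gaussian bounds).} Define
\[
\Sigma(\tau)\triangleq\int_0^\tau|\bK^\top(\ba_\eps-\bfm(\tau'))|^2\dd\tau',\qquad\rho\triangleq\Sigma'/\fs_\eps^2,\qquad
\fh(w,x)\triangleq(\fg_w*\sgn)(x).
\]
Then $\partial_x\fh=2\fg_w$ and $\partial_w\fh=\frac12\partial_x^2\fh=\fg_w'$. Also $|\rho(\tau)-1|\le Ce^{-c\tau}$. At $\eps=0$, the integrand defining $\Sigma$ is analytic and tends to $\fs^2>0$, so $\Sigma(1)>0$. By continuity in $\eps$, we have $c\le\Sigma(\tau)\le C\tau$ for $\tau\ge1$ and $\eps\le\eps_0$.

Suppose that $\tau\ge1$, $c\le w\le C\tau$ and $|y|\le2|x|+C(1+|\et|)$. Then $1+|y|\le C(1+|x|)(1+|\et|)$, and so
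\begin{equation}\label{eq:gauss}
\fg_w(x)+|\fg_w'(x)|\le\frac{C\tau^{3/2}}{(1+|x|)^3}\le C\tau^{3/2}\frac{(1+|\et|)^3}{(1+|y|)^3}.
\end{equation}

\emph{Step 2 (smoothing over one correlation time).} Put
\[
\Phi_\tau(y,\et)\triangleq\fh\big(\Sigma(\tau),y-\bfm(\tau)\cdot\et\big),\qquad
\Phi(y,\et)\triangleq\Phi_1(y,\et)-\fh(\fs_\eps^2,y).
\]
Condition on $\cF_u$, and write $(y,\et)$ for the values at time $u$. By variation of constants, $V^\eps(u+\eps^2)/\eps$ lies within a deterministic distance $C\eps$ of a conditionally Gaussian variable $X$. Its mean is $e^{-\gamma\eps^2}y-\bfm(1)\cdot\et$, and its variance is $\Sigma(1)+O(\eps^2)$.

Thus $k^\eps(u+\eps^2)=\Delta\sgn X$ unless $|X|\le C\eps$. By \eqref{eq:gauss}, this event has conditional probability at most $C\eps\Theta_4(u)$. By \eqref{eq:gauss} and the mean value theorem, $|\E_u[\sgn X]-\Phi_1(y,\et)|\le C\eps^2\Theta_4(u)$. The same reasoning applies to $Y(u+\eps^2)/\eps$, with mean $e^{-\gamma\eps^2}y$ and variance $\fs_\eps^2+O(\eps^2)$. Hence
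\[
\big|\E_u[F(u+\eps^2)]-\Delta\,\Phi(y(u),\et(u))\big|\le C\eps\Theta_4(u).
\]
Since $F$ is bounded, a time shift of $\eps^2$ changes its integral by at most $C\eps^2$. We obtain
\begin{equation}\label{eq:shift}
\Big|\E_r\int_r^tF\,\dd u-\Delta\,\E_r\int_r^t\Phi(y,\et)\,\dd u\Big|\le C\eps^2+C\eps\,\E_r\int_r^t\Theta_4\,\dd u .
\end{equation}

\emph{Step 3 (an explicit corrector).} If the drift of $Y$ is omitted, the generator of $(y,\et)$ is $\eps^{-2}\cL$, where
\[
\cL\triangleq\tfrac12\fs_\eps^2\partial_y^2+(\bK\bK^\top\ba_\eps)\cdot\nabla_{\et}\partial_y
+\tfrac12\operatorname{tr}(\bK\bK^\top\nabla_{\et}^2)-(\bA\et)\cdot\nabla_{\et}.
\]
Using $\bfm'=-\bA^\top\bfm$ and $\Sigma'=|\bK^\top(\ba_\eps-\bfm)|^2$, we compute
\[
\cL\Phi_\tau=\tfrac12\Sigma'\partial_x^2\fh+(\bA^\top\bfm\cdot\et)\,\partial_x\fh=\partial_\tau\Phi_\tau,\qquad
\cL[\fh(w,y)]=\fs_\eps^2\,\partial_w\fh(w,y).
\]
In particular $\rho(\tau)\cL[\fh(\Sigma(\tau),y)]=\partial_\tau[\fh(\Sigma(\tau),y)]$. Define
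\[
\chi(y,\et)\triangleq\int_1^\infty\big[\Phi_\tau(y,\et)-\rho(\tau)\fh(\Sigma(\tau),y)\big]\dd\tau
+\frac1{\fs_\eps^2}\int_{\Sigma(1)}^{\fs_\eps^2}\fh(w,y)\,\dd w .
\]
The first integrand and its derivatives of order at most two in $(y,\et)$ are bounded by $Ce^{-c\tau}(1+|\et|)$. We may therefore differentiate under the integral:
\[
\cL\chi=\Big[\Phi_\tau-\fh(\Sigma(\tau),y)\Big]_{\tau=1}^{\tau=\infty}+\fh(\fs_\eps^2,y)-\fh(\Sigma(1),y)=-\Phi .
\]
Moreover $|\chi|+|\nabla\chi|\le C(1+|\et|)$. The derivative in $y$ of the first integrand is
\[
2\big[\fg_{\Sigma(\tau)}(y-\bfm(\tau)\cdot\et)-\fg_{\Sigma(\tau)}(y)\big]+2(1-\rho(\tau))\fg_{\Sigma(\tau)}(y).
\]
So \eqref{eq:gauss} gives $|\partial_y\chi|\le C(1+|\et|)^4(1+|y|)^{-3}$.

\emph{Step 4 (It\^o's formula).} By \eqref{eq:Y},
\[
\E_r\int_r^t\Phi(y,\et)\,\dd u=-\eps^2\,\E_r\big[\chi(y,\et)\big]_r^t+\eps\,\E_r\int_r^t\partial_y\chi\,\big(\bar b(Y)-k^\eps\big)\dd u .
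\]
The first term is bounded by $C\eps^2(1+|\et(r)|)$. Since $|\bar b(Y)-k^\eps|\le C(1+|y|)$, the last integrand is bounded by $C\Theta_4$. The lemma follows from \eqref{eq:shift}, \eqref{eq:occ1} and $\delta\le\eps$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:defect}]
We may assume $p\ge2$. For $u\in[r,t]$, put
\[
P_u=\E_u\int_u^tF\,\dd t',\qquad\cM_u=P_u-P_r+\int_r^uF\,\dd t' .
\]
Then $\cM$ is a bounded continuous martingale. By Lemma~\ref{lem:pot} and \eqref{eq:Fsupp}, we have $|PF|\le C\eps^2\Theta_6$ and $P^*\triangleq\sup_u|P_u|\le C\eps^2(\eta^*)^4$. Since $P_t=0$, It\^o's formula for $P^2$ gives
\[
\langle\cM\rangle_t\le2\int_r^tPF\,\dd u-2\int_r^tP\,\dd\cM .
\]
By the Burkholder--Davis--Gundy inequality, the $L^p$ norm of the last integral is at most $C\|P^*\|_{2p}\|\langle\cM\rangle_t\|_p^{1/2}$. Young's inequality, \eqref{eq:occ2} and \eqref{eq:etastar} yield
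\[
\|\langle\cM\rangle_t\|_p\le C\eps^2\Big\|\int_r^t\Theta_6\,\dd u\Big\|_p+C\|P^*\|_{2p}^2\le C\eps^3\sqrt{t-r}+C\eps^4\Lambda^5 .
\]
Since $|\int_r^uF\,\dd t'|\le|\cM_u|+2P^*$, the norm in the proposition is at most $C\eps^{3/2}(t-r)^{1/4}+C\eps^2\Lambda^{5/2}$. It is also at most $2\Delta(t-r)$.

Put $a=3/(2(1-\beta))$, and note that $a\beta<1/2$. If $t-r\ge\eps^a$, then $\eps^2\Lambda^{5/2}\le C\eps^{3/2}(t-r)^\beta$, and the first bound suffices. If $t-r\le\eps^a$, then $t-r\le\eps^{3/2}(t-r)^\beta$, and the second bound suffices.
\end{proof}

\section{The local law of the coupling error}\label{app:local}
We keep the notation $V=V^0(T)$ and $Z=V^\eps(T)-V$. We also set $t_j\triangleq T(1-2^{-j})$ and
\[
G^0\triangleq\int_{T_1}^Te^{-\gamma(T-t)}\dd N^0(t),\quad X^0\triangleq e^{-\gamma\delta}V^0(T_1)+G^0,\quad
\zeta_0\triangleq\ba\cdot\et_0,\quad V^*\triangleq\cS_{v_0+\eps\zeta_0}(N^0).
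\]
By variation of constants, $|V-X^0|\le C\delta$.

\begin{lemma}[Restricting the terminal value]\label{lem:cond}
Let $X$ be one of $X^0$, $\widetilde V$ and $\overline V+R$. Let $I$ be an interval, possibly unbounded, and let $p\ge1$.
\begin{enumerate}[label={\rm(\roman*)},itemsep=1pt,topsep=2pt]
\item If $U$ is $\cF_{t_j\wedge T_1}$-measurable, then $\E[|U|^p;X\in I]\le C2^{j/2}(|I|\wedge1)\,\E[|U|^p]$.
\item If $Y'=\widetilde Y$ or $Y'=V^*$, then $\E[|Y(T_1)-Y'(T_1)|^p;X\in I]\le C\eps^{3p/2}(|I|\wedge1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The variable $X$ is the sum of two terms. One is Gaussian, independent of $\cF_{T_1}$, with variance at least $c\delta$. The other is the image of $V^0(T_1)$, $\widetilde Y(T_1)$ or $Y(T_1)$ under a map that is affine with slope $e^{-\gamma\delta}$ on each open half-line. Let $t\le T_1$. By Lemma~\ref{lem:density}, the density of $X$ given $\cF_t$ is at most
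\[
C\min\{\delta^{-1/2},(T_1-t)^{-1/2}\}\le C(T-t)^{-1/2}.
\]
Taking $t=t_j\wedge T_1$ proves (i).

(ii) By H\"older's inequality and (i) with $U=1$, we may assume $p\ge8$. Let $h=-\int_0^\cdot F\,\dd u$ if $Y'=\widetilde Y$, and $h=\widetilde N-N^0-\int_0^\cdot F\,\dd u$ if $Y'=V^*$. By \eqref{eq:Y} and monotonicity, Lemma~\ref{lem:comp} applies to $Y-Y'$ on each interval $B_j=[t_{j-1}\wedge T_1,t_j\wedge T_1]$. It gives
\[
|Y(T_1)-Y'(T_1)|\le C\eps^3|\et_0|+2\sum_{j\ge1}U_j,\qquad U_j\triangleq\sup_{B_j}|h-h(t_{j-1}\wedge T_1)| .
\]
Proposition~\ref{prop:defect} and $\ba_\eps-\ba=O(\eps^2)$ imply $\|U_j\|_p\le C\eps^{3/2}2^{-j/8}$. Apply (i) to each term and use Minkowski's inequality. The resulting series $\sum_j2^{j/(2p)-j/8}$ converges.
\end{proof}

The next lemma identifies $\Pi$ with the derivative of the flow, as in \cite{AP12}. We give a direct proof, because the drift is unbounded and we need estimates on the difference quotients.

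\begin{lemma}[Derivative of the flow]\label{lem:flow}
For $x\ne0$, let $\Pi^x\triangleq(\cS_{v_0+x}(N^0)-V^0)/x$. Then $0<\Pi^x\le1$, and $\Pi^x(t)\to\Pi(t)$ in $L^2$ as $x\to0$. For $r,t\in[0,T]$,
\[
\|\Pi^x(t)-\Pi^x(r)\|_2\le C(1+|x|)|t-r|^{1/2},\qquad\|\Pi(t)-\Pi(r)\|_2\le C|t-r|^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $X=x\Pi^x$. Neither solution spends positive time at $0$, so
\[
\dot X=-\gamma X-\Delta\big(\sgn(V^0+X)-\sgn V^0\big)\quad\text{a.e.}
\]
Hence $|X|$ is nonincreasing and $|\dot X|\le\gamma|x|+2\Delta$. Before the first zero of $X$,
\[
\Pi^x(t)=e^{-\gamma t-\Delta A^x(t)},\qquad A^x(t)\triangleq\int_0^t\frac{\sgn(V^0+X)-\sgn V^0}X\,\dd u .
\]
For $z\ne0$, let $\lambda(v,z)=\int_0^1|v+az|\,\dd a=\big((v+z)|v+z|-v|v|\big)/(2z)$. Then $|\partial_v\lambda|\le1$ and $|\partial_z\lambda|\le1$. It\^o's formula holds for $v|v|$, whose derivative is Lipschitz. Together with the product rule it gives
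\[
\frac{\fs^2}2A^x(t)=\big[\lambda(V^0,X)\big]_0^t-\int_0^t\partial_v\lambda(V^0,X)\,\dd V^0-\int_0^t\partial_z\lambda(V^0,X)\,\dd X .
\]
The right-hand side stays finite up to the first zero of $X$, so there is no such zero. The same formula gives $\|A^x(t)-A^x(r)\|_2\le C(1+|x|)|t-r|^{1/2}$.

As $x\to0$, the last integral is bounded by $|x|$, and $\partial_v\lambda(V^0,X)\to\sgn V^0$ whenever $V^0\ne0$. By dominated convergence, the right-hand side tends to $L(t)$ in $L^2$. All assertions follow, since $e^{-a}$ is $1$-Lipschitz for $a\ge0$.
\end{proof}

\begin{proposition}[Local limit theorem]\label{prop:local}
\leavevmode
\begin{enumerate}[label={\rm(\roman*)},itemsep=1pt,topsep=2pt]
\item The pair $(V,\Xi)$ has a continuous density $q(u,z)$. It is even in $z$, and
\[
2^{-1/2}p_T(v_0,u)\,\fg_{\nu^2}(z)\le q(u,z)\le2^{1/2}p_T(v_0,u)\,\fg_{2\nu^2}(z).
\]
\item For $p\ge1$ and every interval $I$ with $|I|\ge\eps$, we have $\E[(1+|Z|/\eps)^p;V\in I]\le C(|I|\wedge1)$.
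\item Let $u_\eps\to u$. Let the Borel functions $g_\eps:\R^2\to\R$ converge locally uniformly to an a.e.\ continuous function $g$. Suppose that $|g_\eps(x,z)|\le C(1+|z|)^p(1+|x|)^{-1-\kappa}$ for some $p,\kappa>0$ and all small $\eps$. Then
\[
\lim_{\eps\downarrow0}\frac1\eps\,\E\Big[g_\eps\Big(\frac{V-u_\eps}\eps,\frac Z\eps\Big)\Big]=\iint g(x,z)\,q(u,z)\,\dd x\,\dd z .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Let $\Xi_n=\nu(1+\Pi(t_n)^2)^{1/2}\mathcal G$. By the Markov property, $(V,\Xi_n)$ has the continuous density
\[
q_n(u,z)=\E\big[\fg_{\nu^2(1+\Pi(t_n)^2)}(z)\,p_{T-t}(V^0(t),u)\big],
\]
where $t\in[t_n,T)$ is arbitrary. Take $t=t_{n+1}$ in both $q_n$ and $q_{n+1}$. The factor $p_{T-t}(V^0(t),u)$ is at most $C2^{n/2}$, and its mean is $p_T(v_0,u)\le C$. Its $L^2$ norm is thus at most $C2^{n/4}$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:flow},
\[
|q_{n+1}-q_n|\le C2^{n/4}\|\Pi(t_{n+1})-\Pi(t_n)\|_2\le C2^{-n/4}.
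\]
So $q_n$ converges uniformly. Since $\Xi_n\to\Xi$, the limit is a density of $(V,\Xi)$. The symmetry and the bounds hold for each $q_n$, because $0\le\Pi\le1$.

(ii) We use the norms
\[
\|U\|_{p,*}\triangleq\sup_{|I|\ge\eps}\Big(\frac{\E[|U|^p;X^0\in I]}{|I|\wedge1}\Big)^{1/p}\le\eps^{-1/p}\|U\|_p .
\]
Lemma~\ref{lem:cond}(i) with $j=0$ gives $\|1\|_{p,*}+\|\zeta_0\|_{p,*}\le C$. Put
\[
\zeta\triangleq\frac{G^0-G}\eps=\frac1\eps\int_{T_1}^T\Big(\bfm\big(\tfrac{T-t}{\eps^2}\big)+e^{-\gamma(T-t)}(\ba-\ba_\eps)\Big)^{\!\top}\bK\,\dd\bW(t).
\]
This variable is centered Gaussian, and its variance tends to $\nu^2$. The pair $(G^0,\zeta)$ is independent of $\cF_{T_1}$, and $V^0(T_1)$ has a bounded density. Hence $\|\zeta\|_{p,*}\le C$.

By \eqref{eq:last}, $Z$ differs from $e^{-\gamma\delta}(Y(T_1)-V^0(T_1))-\eps\zeta-R$ by at most $C\delta$. Also $V^*-V^0=\eps\zeta_0\Pi^*$, where $\Pi^*\triangleq\Pi^{\eps\zeta_0}$. Lemma~\ref{lem:cond}(ii) and $\delta\le\eps^{3/2}$ now give
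\begin{equation}\label{eq:expansion}
\big\|Z/\eps-\zeta_0\Pi^*(T_1)+\zeta\big\|_{p,*}\le C\sqrt\eps .
\end{equation}
Since $0<\Pi^*\le1$, we get $\|Z/\eps\|_{p,*}\le C$. This implies (ii), because $|V-X^0|\le C\eps$.

(iii) First let $g_\eps=g$ be Lipschitz with compact support. Fix $n$, and take $\eps$ so small that $t_n<T_1$. The variable $\zeta_0$ is independent of $\bW$, so Lemma~\ref{lem:flow} applies conditionally on it. Combining it with Lemma~\ref{lem:cond}(i), we obtain
\[
\|\Pi^*(T_1)-\Pi^*(t_n)\|_{2,*}\le C\sum_{j>n}2^{j/4}2^{-j/2}\le C2^{-n/4},\qquad
\lim_{\eps\downarrow0}\|\Pi^*(t_n)-\Pi(t_n)\|_{2,*}=0 .
\]
By \eqref{eq:expansion} and the Cauchy--Schwarz inequality,
\[
\limsup_{\eps\downarrow0}\big\|Z/\eps-\zeta_0\Pi(t_n)+\zeta\big\|_{1,*}\le C2^{-n/4}.
\]
We have $|V-X^0|/\eps\to0$ uniformly, and only the event $\{|X^0-u_\eps|\le C\eps\}$ contributes. Up to an error whose upper limit is at most $C2^{-n/4}$, the quantity in (iii) therefore equals
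\begin{multline*}
\frac1\eps\,\E\Big[g\Big(\frac{X^0-u_\eps}\eps,\zeta_0\Pi(t_n)-\zeta\Big)\Big]\\
=\E\int_\R g\big(x,\zeta_0\Pi(t_n)-\zeta\big)\,e^{\gamma\delta}p_{T_1-t_n}\big(V^0(t_n),e^{\gamma\delta}(u_\eps+\eps x-G^0)\big)\dd x .
\end{multline*}
Here we have conditioned on $\cF_{t_n}$ and on $(G^0,\zeta)$. The density factor is bounded, and it tends in probability to $p_{T-t_n}(V^0(t_n),u)$. Given $\bW$ on $[0,t_n]$, the variable $\zeta_0\Pi(t_n)-\zeta$ is centered Gaussian, with variance tending to $\nu^2(1+\Pi(t_n)^2)$. The last display thus converges to $\iint g(x,z)q_n(u,z)\,\dd x\,\dd z$. Letting $n\to\infty$ proves (iii) for such $g$.

Consequently, $\eps^{-1}$ times the law of $((V-u_\eps)/\eps,Z/\eps)$ converges vaguely to $q(u,z)\,\dd x\,\dd z$. The limit is absolutely continuous, so the portmanteau theorem gives (iii) for general $g_\eps$ restricted to a square $[-n,n]^2$. By (ii), applied to each unit interval in $x$ with exponent $p+1$, the complement of this square contributes at most $C(n^{-\kappa}+n^{-1})$, uniformly in $\eps$. Letting $n\to\infty$ completes the proof.
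\end{proof}

\end{document}
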